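# Ambiguity Blocking from the Attack Graph Alone: A Weakly Complete Semantics for Defeasible Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard defeasible logic blocks ambiguity and lets rules win as a team. Its existing argumentation accounts rely on the structure of arguments, on a second relation or on auxiliary arguments. We show that the ordinary attack graph is enough to recover all its verdicts. We define a single-status abstract semantics, computable in time linear in the graph. For every finite propositional defeasible theory, on the graph of its non-circular arguments, the semantics concludes every literal that the logic proves and no literal that the logic refutes. Strict rules, defeaters, priorities and cyclic dependencies are allowed. The semantics therefore coincides with the logic on every decisive theory, and we prove that no abstract semantics coincides with it on all theories. Without team defeat, an abstract semantics exists for acyclic theories but not for all decisive ones. The new semantics is *weakly complete* in the sense of Dondio and Longo. Their hypothesis that *ub-grounded* semantics captures ambiguity blocking fails for every locally defined attack relation on the arguments of a theory.

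## 1. Introduction

Abstract argumentation [1] evaluates a knowledge base in two steps. A directed graph of arguments and attacks is built, and a semantics then selects arguments by looking only at that graph. Whether a form of reasoning fits this scheme depends on whether the graph retains the information it needs.

Defeasible logic [3] has long appeared not to fit. It *blocks ambiguity*: if a conflict between $a$ and $\neg a$ is unresolved, rules depending on either literal lose their power to oppose other rules. It also uses *team defeat*: a literal is proved if each opposing rule is beaten by some rule for that literal, even when no single rule beats them all. The argumentation semantics of Governatori et al. [4] handles blocking by inspecting subarguments. Lam et al. [5] observed that bringing it into ASPIC+ would call for a second attack relation.

Dondio and Longo [2] introduced *weakly complete* semantics in order to place ambiguity blocking in the semantics itself. They hypothesised that one member of the family, *ub-grounded* semantics, instantiates defeasible logic [2, Section 6.4]. This paper answers two questions raised by their programme.

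*Question 1: Does any abstract semantics capture ambiguity blocking defeasible logic?*

It does, and the construction is short:

> Delete all mutual attacks and compute the grounded labelling of what remains. Accept an argument if all its attackers in the original graph are labelled `out`.

Our main result, Theorem 4.1, says that this semantics agrees with every positive and every negative conclusion of every finite propositional defeasible theory. The graph is the usual one, built from the non-circular arguments of the theory.

The graph seems to lose two distinctions that the logic needs. First, a one-way attack may strike a premise, or it may come from a stronger rule. In the first case the attacked rule is disabled, while in the second it can still block its opponents. Team defeat makes this difference harmless: the rules for a literal win as a team exactly when they form the unique stable extension of the acyclic priority graph on the competing applicable rules. Second, a mutual attack may be a true ambiguity, or it may join two arguments that strike each other's premises. We show that a derivation never needs an attack of the latter kind.

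We also determine the limits of the result. Defeasible logic can loop and give no verdict on a literal, and no abstract semantics can always reproduce this silence. Without team defeat, even agreement with the verdicts is impossible in general. Table 1 summarises the results.

| Theories | With team defeat | Without team defeat |
|---|---|---|
| Acyclic | captured exactly (Cor. 4.1) | captured exactly (Thm. 5.4) |
| Decisive | captured exactly (Cor. 4.1) | impossible (Thm. 5.3) |
| All | all verdicts respected (Thm. 4.1); exactness impossible (Thm. 5.2) | impossible (Thm. 5.3) |

*Table 1: Ambiguity blocking by an abstract semantics on the framework of Definition 2.6.*

*Question 2: Is ambiguity blocking a form of undecidedness blocking?*

Our labellings are weakly complete, so the family of [2] does contain ambiguity blocking. The particular candidate proposed there does not work. No *ub-semantics* agrees with defeasible logic, even if attacks are redefined in any way that depends only on the two arguments concerned (Theorem 6.1).

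The paper is organized as follows. Section 2 gives the background and Section 3 defines the new semantics. Section 4 proves the main theorem. Section 5 treats looping theories and the logic without team defeat. Section 6 discusses principles and compares the semantics with weak admissibility and undecidedness blocking. Related works and conclusions follow in Sections 7 and 8.

## 2. Abstract argumentation and defeasible logic

**Definition 2.1.** An *argumentation framework* is a pair $AF=\langle Ar,\mathcal R\rangle$ with $Ar$ finite and $\mathcal R\subseteq Ar\times Ar$. We write $a\to b$ when $(a,b)\in\mathcal R$, and say that $a$ attacks $b$. A *labelling* maps $Ar$ to $\{\mathtt{in},\mathtt{out},\mathtt{undec}\}$. A *semantics* assigns to each framework a non-empty set of labellings and is invariant under isomorphism.

A set $E$ is *conflict-free* if there is no attack between its members. It *defends* $a$ if it attacks every attacker of $a$. It is *admissible* if it is conflict-free and defends its members. The following is an equivalent form of [2, Definition 3.1].

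**Definition 2.2.** A labelling is *weakly complete* if:

- **(W1)** an argument is `out` iff one of its attackers is `in`;
- **(W2)** an argument whose attackers are all `out` is `in`.

Such a labelling is determined by its `in`-set. The possible `in`-sets are the conflict-free sets that contain every argument they defend. One example is the *grounded* labelling. Its `in`-set is $\bigcup_k I_k$, where $I_0=\emptyset$ and $I_{k+1}$ is the set of arguments defended by $I_k$.

We write $\bar q$ for the complement of a propositional literal $q$.

**Definition 2.3.** A *defeasible theory* $D$ is a finite set of named rules with an acyclic *superiority relation* $>$. A rule has a finite set of literals as its body and a literal as its head. A rule with head $q$ is a rule *for* $q$. Each rule is *strict*, *defeasible* or a *defeater*, and rules of the first two kinds are *supportive*. Facts are strict rules with empty body.

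All rules in our examples are defeasible and are written with $\Rightarrow$.

**Definition 2.4** (from [3]). A *derivation* is a finite sequence of expressions $\pm\Delta q$ and $\pm\partial q$, each justified by earlier ones as follows. A rule is *applicable* if $+\partial a$ has been derived for every $a$ in its body. It is *discarded* if $-\partial a$ has been derived for some $a$ in its body.

- $+\Delta q$: some strict rule for $q$ has $+\Delta a$ for all its body literals $a$.
- $-\Delta q$: every strict rule for $q$ has $-\Delta a$ for some body literal $a$.
- $+\partial q$: either $+\Delta q$, or all of the following hold:
  - $-\Delta\bar q$;
  - some supportive rule for $q$ is applicable;
  - for every rule $s$ for $\bar q$ that is not discarded, some applicable supportive rule $t$ for $q$ has $t>s$.
- $-\partial q$: $-\Delta q$, and at least one of the following holds:
  - $+\Delta\bar q$;
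  - all supportive rules for $q$ are discarded;
  - there is an applicable rule $s$ for $\bar q$ such that every supportive rule $t$ for $q$ with $t>s$ is discarded.

The theory *proves* $q$ if $+\partial q$ is derivable, and *refutes* $q$ if $-\partial q$ is derivable. We write $\Delta$ for the set of literals $q$ such that $+\Delta q$ is derivable. The logic is coherent: it never derives both $+\Delta q$ and $-\Delta q$, or both $+\partial q$ and $-\partial q$ [3, 8].

A theory is *decisive* if every literal is proved or refuted. It is *acyclic* if its atoms can be ordered so that, in every rule, the atoms of the body strictly precede the atom of the head. Acyclic theories are decisive, by induction along this order.

**Definition 2.5.** Let $r$ be a rule for $q$ with body $\{a_1,\dots,a_n\}$, $n\ge 0$. Let $A_1,\dots,A_n$ be supportive arguments for $a_1,\dots,a_n$, none of which has a subargument for $q$. Then $A=r(A_1,\dots,A_n)$ is an *argument* for $q$, with $\mathrm{conc}(A)=q$ and $\mathrm{top}(A)=r$. Its *subarguments* are $A$ itself and its *proper* subarguments, which are the subarguments of the $A_i$. It is *supportive* if $r$ is supportive, and *strict* if all its rules are strict.

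As in [11], arguments are non-circular, so there are finitely many. Two arguments are *opposed* if their conclusions are complementary.

**Definition 2.6.** Let $A$ and $B$ be opposed. We write $A\succ B$ if $B$ is not strict and either $A$ is strict, or $A$ is supportive and $\mathrm{top}(A)>\mathrm{top}(B)$. We say that $A$ *rebuts* $B$ if $B$ is not strict and $B\not\succ A$.

The framework $AF(D)$ consists of the arguments of $D$, where $A$ attacks $C$ iff $A$ rebuts a subargument of $C$. The attack is *direct* if that subargument is $C$, and *indirect* if it is proper.

When all rules are defeasible, this is the ASPIC+ defeat relation with last-link comparison [7]. A strict rule applied to defeasible premises can be rebutted, as in defeasible logic itself and in [10]. The framework does not record which attacks are direct.

**Lemma 2.1.** *In $AF(D)$:*

1. *An attack is direct if the two arguments are opposed and indirect otherwise. It is never both.*
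2. *For opposed $A,B$, we have $A\succ B$ iff $A$ attacks $B$ and $B$ does not attack $A$. Unless both are strict, at least one attacks the other.*
3. *An attacker of a subargument of $B$ attacks $B$. Strict arguments are unattacked.*

*Proof.* (1) If $A$ attacked an opposed $B$ indirectly, $B$ would have a proper subargument with its own conclusion.

(2) The relation $\succ$ is asymmetric because $>$ is acyclic. Hence $A\succ B$ implies that $A$ rebuts $B$ and $B$ does not rebut $A$. Conversely, suppose $B$ is not strict and does not rebut $A$. Then $A$ is strict or $A\succ B$, and the first case also gives $A\succ B$. Finally, a non-strict $B$ is either rebutted by $A$ or satisfies $B\succ A$.

(3) is immediate from the definitions. $\square$

**Definition 2.7.** A labelling of $AF(D)$ *concludes* $q$ if some supportive argument for $q$ is `in`. A semantics concludes $q$ from $D$ if all its labellings of $AF(D)$ do. It is *faithful* on $D$ if it concludes every proved literal and no refuted literal. It is *exact* on $D$ if it concludes precisely the proved literals.

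On decisive theories the two notions coincide.

## 3. Ambiguity blocking semantics

The definitions of this section apply to arbitrary frameworks.

**Definition 3.1.** An attack $a\to b$ is *mutual*, written $a\leftrightarrow b$, if $a\ne b$ and $b\to a$. All other attacks, including self-attacks, are *one-way*. The *one-way part* $AF^{\circ}$ has the arguments of $AF$ and only its one-way attacks.

**Definition 3.2.** Let $\mathcal K$ be a weakly complete labelling of $AF^\circ$. We put
$$J(\mathcal K)=\{a\in in(\mathcal K)\mid \text{every } b \text{ with } a\leftrightarrow b \text{ in } AF \text{ belongs to } out(\mathcal K)\}.$$

**Proposition 3.1.** *$J(\mathcal K)$ is the* `in`*-set of a weakly complete labelling of $AF$.*

*Proof.* Let $a\in J(\mathcal K)$ attack $b$. Then $b\in out(\mathcal K)$, by (W1) if the attack is one-way and by Definition 3.2 if it is mutual. In particular $J(\mathcal K)$ is conflict-free. If $J(\mathcal K)$ defends $c$, then all attackers of $c$ lie in $out(\mathcal K)$. By (W2), $c\in in(\mathcal K)$, and so $c\in J(\mathcal K)$. $\square$

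**Definition 3.3.** The labellings given by Proposition 3.1 are the *ambiguity blocking labellings*, or *ab-labellings*, of $AF$. An *ab-semantics* is a semantics that returns only ab-labellings. The *ab-grounded* semantics returns the one obtained from the grounded labelling of $AF^\circ$.

In the grounded labelling, all attackers of an `in` argument are `out`. So ab-grounded semantics is the construction stated in the introduction.

Both sides of an unresolved conflict may be `in` under $\mathcal K$. Neither is then accepted, but each eliminates the arguments built on the other.

### 3.1 Examples of ab-labellings

**Example 3.1** (ambiguity). Consider the theory of [2, Example 6.1]:
$$D_0=\{\Rightarrow a,\quad \Rightarrow\neg a,\quad \neg a\Rightarrow b,\quad \Rightarrow\neg b\}.$$
Let $A,A',B,C$ be its arguments for $a,\neg a,b,\neg b$. The framework is
$$A'\leftrightarrow A\to B\leftrightarrow C.$$
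The grounded labelling of the one-way part makes $B$ `out` and the other three `in`. Only $C$ is accepted. Defeasible logic proves $\neg b$ and refutes the other three literals.

**Example 3.2** (team defeat). Take rules $y_1,y_2:\ \Rightarrow p$ and $x_1,x_2:\ \Rightarrow\neg p$, with $y_1>x_1$ and $y_2>x_2$. The framework is
$$Y_1\to X_1\leftrightarrow Y_2\to X_2\leftrightarrow Y_1.$$
Grounded semantics leaves everything undecided. In the one-way part both $X_i$ are `out`, so ab-grounded semantics accepts $Y_1$ and $Y_2$. Defeasible logic proves $p$.

**Example 3.3** (conflicting evidence). Take $\Rightarrow e$, $\Rightarrow\neg e$, $e\Rightarrow g$, $\neg e\Rightarrow g$ and $\Rightarrow\neg g$, with both rules for $g$ superior to the last rule. Call the five arguments $E,E',G,G',N$. The attacks are
$$E\leftrightarrow E',\qquad E'\to G\to N,\qquad E\to G'\to N.$$
The ab-grounded semantics accepts only $N$, and defeasible logic proves only $\neg g$.

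## 4. Capturing defeasible logic

**Theorem 4.1.** *Let $D$ be any defeasible theory. Every ab-labelling of $AF(D)$ concludes all literals proved by $D$ and no literal refuted by $D$. Hence every ab-semantics is faithful on every theory.*

Fix a weakly complete labelling $\mathcal K$ of $AF(D)^\circ$, and write $\mathsf{IN}=in(\mathcal K)$ and $\mathsf{OUT}=out(\mathcal K)$. Attacks are those of $AF(D)$. We call an argument

- *safe* if all its attackers are in $\mathsf{OUT}$;
- *active* if it is in $\mathsf{IN}$ and all its proper subarguments are safe;
- *defeated* if an active argument attacks it.

Subarguments of safe arguments are safe, by Lemma 2.1(3). The second part of the next lemma is the reason why deleting mutual attacks does no harm.

**Lemma 4.1.**

1. *Safe arguments belong to $J(\mathcal K)$, and defeated arguments do not.*
2. *An argument with a defeated proper subargument is defeated and belongs to $\mathsf{OUT}$.*

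*Proof.* (1) The first claim follows from (W2). A defeated argument has an attacker in $\mathsf{IN}$. So it is in $\mathsf{OUT}$, or it has a mutual attacker outside $\mathsf{OUT}$.

(2) Let $B$ have a defeated proper subargument. Some active $Y$ attacks $B$ indirectly, so $B$ is defeated. If this attack is one-way, $B\in\mathsf{OUT}$ by (W1). Otherwise $B$ attacks $Y$. By Lemma 2.1(1) the two are not opposed, so this attack is indirect as well. Thus $B$ attacks a proper subargument of $Y$. That subargument is safe, so $B\in\mathsf{OUT}$. $\square$

*Proof of Theorem 4.1.* Given a derivation, call $q$ *established* if $q\in\Delta$ or $+\partial q$ occurs in the derivation. We prove the following by induction on its length.

- **(I1)** Every established literal has a safe supportive argument whose subarguments all have established conclusions.
- **(I2)** If $q$ is established, every non-strict argument for $\bar q$ is defeated and in $\mathsf{OUT}$.
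- **(I3)** If $-\partial q$ occurs in the derivation, every supportive argument for $q$ is defeated.

The theorem follows from (I1), (I3) and Lemma 4.1(1).

For the empty derivation, the established literals are those of $\Delta$. These are exactly the literals with a strict argument, since repetitions along a branch of a strict proof can be cut out. A strict argument is unattacked, hence safe and active. By Lemma 2.1(2) it attacks every non-strict opposed argument one-way. So (I1) and (I2) hold, and (I3) is vacuous.

Now assume (I1)–(I3) and append one line. Below, "established", "applicable" and "discarded" refer to the derivation before that line. We use two observations.

**(a)** *An argument whose top rule is discarded is defeated and in $\mathsf{OUT}$.*

This follows from (I3) and Lemma 4.1(2).

**(b)** *Let $t$ be an applicable rule whose head is not established. Then $t$ is the top rule of an argument $A_t$ whose proper subarguments are safe and have established conclusions. Either $A_t$ is active, or there is $Z\notin\mathsf{OUT}$ with $Z\succ A_t$.*

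To build $A_t$, apply $t$ to the arguments supplied by (I1). The result is non-circular because the head of $t$ is not established. If $A_t$ is not active, then $A_t\notin\mathsf{IN}$, and (W2) gives a one-way attacker $Z\notin\mathsf{OUT}$. The proper subarguments of $A_t$ are safe, so this attack is direct. Lemma 2.1(2) gives $Z\succ A_t$.

There is nothing to prove if the new line is $\pm\Delta q$, or is $+\partial q$ with $q$ already established. Two cases remain.

*Case 1: the line is $+\partial q$, and $q$ is not established.* Then $q\notin\Delta$, so the second clause for $+\partial q$ was used. Hence $\bar q\notin\Delta$, and no argument for $\bar q$ is strict. Let $T$ be the non-empty set of applicable supportive rules for $q$.

We claim that $A_t$ is active for every $t\in T$. Otherwise choose a counterexample $t$ that is maximal in the transitive closure of $>$. By (b) there is an argument $Z\notin\mathsf{OUT}$ for $\bar q$ with $\mathrm{top}(Z)>t$. By (a), $\mathrm{top}(Z)$ is not discarded. The clause for $+\partial q$ therefore gives $t'\in T$ with
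$$t'>\mathrm{top}(Z)>t.$$
By maximality $A_{t'}$ is active. Since $A_{t'}\succ Z$, it attacks $Z$ one-way. Thus $Z\in\mathsf{OUT}$, a contradiction.

Now let $Z$ be any argument for $\bar q$. Either its top rule is discarded, or $A_t\succ Z$ for some $t\in T$. In both cases $Z$ is defeated and in $\mathsf{OUT}$, which is (I2) for $q$. For any $t\in T$, the direct attackers of $A_t$ are therefore in $\mathsf{OUT}$. So are its indirect attackers, by (b). Hence $A_t$ is safe, which gives (I1).

*Case 2: the line is $-\partial q$.* Then $q\notin\Delta$, so no argument for $q$ is strict. If $\bar q$ is established, (I2) gives (I3). Suppose it is not. In particular $\bar q\notin\Delta$.

Let $X$ be a supportive argument for $q$. By (a) we may assume that $\mathrm{top}(X)$ is not discarded. Then only the third alternative for $-\partial q$ can hold. So there is an applicable rule $s$ for $\bar q$ such that all supportive rules for $q$ superior to $s$ are discarded.

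Take $A_s$ from (b). Any $Z\succ A_s$ is a non-strict argument for $q$, so it is supportive and $\mathrm{top}(Z)>s$. Its top rule is therefore discarded, and $Z\in\mathsf{OUT}$ by (a). It follows from (b) that $A_s$ is active. It also follows that $X\not\succ A_s$, since $\mathrm{top}(X)$ is not discarded. Thus $A_s$ rebuts $X$, and $X$ is defeated. $\square$

**Corollary 4.1.** *Every ab-semantics is exact on every decisive theory, and so on every acyclic theory. If $D$ is decisive and $\Delta$ contains no complementary pair, an ab-labelling accepts a supportive argument iff $D$ proves the conclusions of all its subarguments.*

*Proof.* The first statement is immediate. For the second, an argument with a supportive subargument for a refuted literal is defeated, by (I3). Conversely, let all subarguments of $X$ have proved conclusions. An attacker $Z$ of $X$ concludes $\bar q$ for some proved $q$. If $\bar q\in\Delta$, then $+\partial q$ could only come from $q\in\Delta$, which is excluded. So $Z$ is not strict, and $Z\in\mathsf{OUT}$ by (I2). Hence $X$ is safe. $\square$

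**Remark 4.1.** Circular arguments have to be excluded. Take $r:\ \Rightarrow q$, $s:\ \Rightarrow\neg q$ and $q\Rightarrow q$, with $s>r$. This theory proves $\neg q$. After adding a second rule $\Rightarrow q$ with no priorities, it refutes $\neg q$. If circular arguments were admitted, the two frameworks would be isomorphic: the only argument for $\neg q$ would have one outgoing one-way attack and countably infinitely many mutual attacks, and there would be no other attacks. No semantics could be faithful on both.

## 5. Limits and variants

### 5.1 Theories that are not decisive

When the logic loops, Theorem 4.1 allows ab-grounded semantics to conclude more than is proved. There are only two sources of such a difference.

**Definition 5.1.** A theory is *hierarchical* if its literals can be ordered so that, in every rule, the body literals strictly precede the head. It is *uncrossed* if no two distinct arguments attack each other indirectly.

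Unlike acyclicity, these conditions allow loops through conflicts. For example, the rules $\Rightarrow p_i$ and $p_i\Rightarrow\neg p_{i+1}$, with $i$ taken modulo 3, form a hierarchical uncrossed theory that is not decisive.

**Theorem 5.1.** *The ab-grounded semantics is exact on every hierarchical uncrossed theory.*

*Proof.* By Theorem 4.1 it suffices to show that every concluded literal is proved. Here "applicable" and "discarded" refer to everything derivable from $D$. Let $M$ be the union of $\Delta$ and the set of refuted literals. Since $D$ is hierarchical, $-\Delta q$ is derivable for every $q\notin\Delta$. Since $D$ is uncrossed, Lemma 2.1(1) shows that every indirect attack is one-way.

Call an argument *live* if none of its non-strict proper subarguments has its conclusion in $M$. Every rule that is not discarded is the top rule of a live argument. To see this, use induction along the order on literals. A body literal $a$ of the rule is not refuted. If $a\in\Delta$, choose a strict argument for it. Otherwise some supportive rule for $a$ is not discarded, and we choose a live argument with that top rule. The hierarchy guarantees non-circularity.

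Call an argument $Y$ *sound* if $\mathrm{top}(Y)$ is applicable and the complement of $\mathrm{conc}(Y)$ is in $M$.

**(i)** *If a sound $Y$ attacks a live $Z$ one-way, then $Y\succ Z$.*

An indirect attack would rebut a non-strict proper subargument of $Z$ with conclusion in $M$. So the attack is direct, and Lemma 2.1(2) applies.

**(ii)** *Let $W$ be a supportive argument for $p$. If every attacker of $W$ is attacked one-way by a sound argument, then $p$ is proved.*

The hypothesis passes to subarguments, so by induction $\mathrm{top}(W)$ is applicable. We may assume $p\notin\Delta$. Then $\bar p\notin\Delta$, since a strict argument for $\bar p$ would be an unattacked attacker of $W$.

Let $s$ be a rule for $\bar p$ that is not discarded, and let $Z$ be live with top rule $s$. If $Z$ does not attack $W$, then $W\succ Z$. If it does, (i) gives a sound $Y\succ Z$. No argument for $p$ is strict, so in both cases an applicable supportive rule for $p$ is superior to $s$. Hence $+\partial p$ is derivable.

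**(iii)** *Every argument $X$ that is* `in` *in the grounded labelling of $AF(D)^\circ$ is sound.*

Use induction on the least $k$ with $X\in I_k$. Every one-way attacker of $X$ is attacked one-way by a member of $I_{k-1}$, which is sound. Attackers of proper subarguments of $X$ attack $X$ indirectly, hence one-way. So (ii) applies to these subarguments, and $\mathrm{top}(X)$ is applicable.

Let $q=\mathrm{conc}(X)$ and suppose $\bar q\notin M$. Then $-\Delta\bar q$ is derivable and $-\partial\bar q$ is not. Therefore $q\notin\Delta$, and some supportive rule $t$ for $\bar q$ with $t>\mathrm{top}(X)$ is not discarded. A live $Z$ with top rule $t$ satisfies $Z\succ X$, so it attacks $X$ one-way. Hence a sound $Y$ attacks $Z$ one-way. By (i), $Y$ concludes $q$. Its soundness gives $\bar q\in M$, a contradiction.

Finally, every attacker of an accepted argument is `out` in the grounded labelling of $AF(D)^\circ$. By (iii) and (ii), accepted supportive arguments have proved conclusions. $\square$

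Neither hypothesis can be dropped, whichever semantics is used.

**Theorem 5.2.** *No semantics is exact on all hierarchical theories, and none is exact on all uncrossed theories.*

*Proof.* Consider two hierarchical theories:

| | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ | $r_6$ |
|---|---|---|---|---|---|---|
| $D_1$ | $a\Rightarrow x$ | $\neg a\Rightarrow y$ | $\Rightarrow a$ | $\Rightarrow\neg a$ | $a\Rightarrow b$ | $\Rightarrow\neg b$ |
| $D_2$ | $\Rightarrow p$ | $\Rightarrow q$ | $p\Rightarrow\neg q$ | $q\Rightarrow\neg p$ | $p\Rightarrow b$ | $\Rightarrow\neg b$ |

The theory $D_1$ has no priorities, and $D_2$ has $r_3>r_2$ and $r_4>r_1$. In both, each $r_i$ is the top rule of exactly one argument $A_i$, and the attacks are
$$A_3\leftrightarrow A_4,\quad A_3\to A_2,\quad A_4\to A_1,\quad A_4\to A_5,\quad A_5\leftrightarrow A_6.$$
A semantics thus concludes $\neg b$ from both theories or from neither.

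Now $D_1$ refutes $a$ and proves $\neg b$. In $D_2$, deriving $+\partial\neg b$ requires $-\partial p$. But $-\partial p$ requires an earlier $+\partial q$, which requires an earlier $-\partial p$. So $D_2$ does not prove $\neg b$.

For the second claim, the uncrossed theories $\{\Rightarrow p\}$ and $\{\Rightarrow p,\ q\Rightarrow q,\ q\Rightarrow\neg p\}$ have the same one-argument framework. The first proves $p$. The second does not, since it never refutes $q$. $\square$

### 5.2 Ambiguity blocking without team defeat

In the variant $\partial^*$ [8, 9], a single rule must beat all its opponents. With applicable and discarded rules now defined through $\pm\partial^*$, its conditions are:

- $+\partial^*q$: either $+\Delta q$, or $-\Delta\bar q$ and some applicable supportive rule for $q$ is superior to every rule for $\bar q$ that is not discarded.
- $-\partial^*q$: $-\Delta q$, and either $+\Delta\bar q$, or every supportive rule for $q$ is discarded or fails to be superior to some applicable rule for $\bar q$.

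In this subsection, "proved", "refuted", "decisive", "faithful" and "exact" refer to $\partial^*$. Acyclic theories are again decisive. Since this variant compares rules one against one, it might seem closer to abstract argumentation. However, the analogue of Theorem 4.1 is false for it.

**Theorem 5.3.** *Without team defeat, no semantics is faithful on all decisive theories.*

*Proof.* Let $D_3$ be the theory of Example 3.2 with the extra rule $p\Rightarrow z$. Let $V$ and $W$ be the arguments for $z$ built on $Y_1$ and $Y_2$ respectively. Each of $Y_1,Y_2$ attacks each of $X_1,X_2$, and the remaining attacks are
$$X_1\to Y_2,\qquad X_1\to W,\qquad X_2\to Y_1,\qquad X_2\to V.$$
No rule beats both its opponents, so $D_3$ refutes every literal, including $z$.

Let $D_4$ consist of
$$x_1:\ \Rightarrow\neg p,\qquad x_2:\ \neg p\Rightarrow\neg z,\qquad v:\ \Rightarrow z,$$
$$y_1:\ z\Rightarrow p,\qquad y_2:\ \Rightarrow p,\qquad w:\ \Rightarrow p,$$
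with $y_1>x_1$, $x_1>w$ and $x_2>v$. Each rule is the top rule of exactly one argument, which we name by the corresponding capital letter.

Both $Y_1$ and $Y_2$ rebut $X_1$, so they attack $X_1$ and $X_2$. The argument $X_1$ rebuts $Y_2$ and $W$. The argument $X_2$ rebuts $V$, so it attacks $V$ and $Y_1$. There are no other attacks. Thus $AF(D_4)$ is the same graph as $AF(D_3)$.

The theory $D_4$ refutes $\neg p$ because $x_1\not>y_2$. It then refutes $\neg z$, proves $z$, and proves $p$ by $y_1$. So it is decisive. Its only argument for $z$ is $V$. Faithfulness on $D_4$ requires $V$ to be `in` in every labelling, and faithfulness on $D_3$ forbids this. $\square$

For acyclic theories there is a positive result. A strongly connected component is *initial* if it receives no attack from outside.

**Definition 5.2.** Repeat the following round until no argument is left: *select* all members of the initial strongly connected components of the remaining framework, then delete them and every argument they attack. The *cycle-effective* semantics accepts the arguments that have no selected attacker in the original framework.

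The procedure has two properties.

- **(S1)** An argument that is never selected is attacked by an argument selected in the round in which it is deleted.
- **(S2)** If $Y$ is selected and $X$ attacks $Y$, then either $X$ is selected in the same round and component as $Y$, or $X$ was deleted earlier without being selected.

For (S2), an attacker that is still present lies in the initial component of $Y$, and an attacker selected earlier would have deleted $Y$.

By (S1), an accepted argument is selected. It is alone in its component and does not attack itself, so by (S2) it attacks no selected argument. The accepted set is therefore conflict-free and contains every argument it defends. So it determines a weakly complete labelling.

**Theorem 5.4.** *Without team defeat, the cycle-effective semantics is exact on every acyclic theory.*

*Proof.* Order the atoms as in the definition of acyclicity, and assign to each argument the atom of its conclusion. Direct attacks preserve the atom, and indirect attacks lead to a strictly later one. So attacks inside a strongly connected component are direct. By (S2), all proper subarguments of a selected argument are accepted.

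We use induction on the atom of $q$. Let $H$ be the set of arguments for $q$ or $\bar q$ whose proper subarguments are all accepted. It contains all selected arguments for these literals. A selected attacker of a member of $H$ attacks it directly, and so belongs to $H$. By induction and decisiveness, a rule for $q$ or $\bar q$ is applicable if it is the top rule of a member of $H$, and is discarded otherwise.

If $q\in\Delta$, then $q$ is both proved and concluded. If $q\notin\Delta$ and $\bar q\in\Delta$, a strict argument for $\bar q$ is selected and attacks every argument for $q$. Then $q$ is neither proved nor concluded. In the remaining case no argument for $q$ or $\bar q$ is strict, and $q$ is proved iff

$$\text{some supportive argument for } q \text{ in } H \text{ has no attacker in } H. \tag{$*$}$$

An argument as in $(*)$ has no selected attacker, so it is accepted.

Conversely, let $X$ be an accepted supportive argument for $q$. Then $X\in H$. Every argument for $\bar q$ attacks $X$ or is attacked by it, so none is selected. If $H$ has no argument for $\bar q$, then $X$ witnesses $(*)$.

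Otherwise consider the first round that deletes a member of $H$. By (S1), some $Y\in H$ is selected in that round, and $Y$ must conclude $q$. An attacker of $Y$ in $H$ would conclude $\bar q$ and so would never be selected. By (S2) it would have been deleted earlier, which is impossible. Thus $Y$ has no attacker in $H$. In particular $Y\succ Z$ for an argument $Z\in H$ for $\bar q$, so $Y$ is supportive and witnesses $(*)$. $\square$

## 6. Discussion and Properties

We return to the standard logic, with team defeat.

### 6.1 Principle-based analysis

A single-status semantics satisfies *directionality* [13] if, for every set $U$ not attacked from outside, it accepts the same members of $U$ in $AF$ and in the restriction of $AF$ to $U$.

**Proposition 6.1.** *The ab-grounded semantics returns exactly one labelling and is computable in time linear in the size of the framework. It satisfies directionality. Its accepted set is conflict-free, contains every argument it defends and includes the grounded extension.*

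*Proof.* Mutual attacks can be found by bucket sorting the edges. The grounded labelling of $AF^\circ$ is unique, and both it and the final test take linear time.

A set $U$ not attacked from outside in $AF$ has the same property in $AF^\circ$, and taking the one-way part commutes with restriction to $U$. By induction on $k$, the sets $I_k\cap U$ depend only on that restriction. So does the final test, which gives directionality.

The last sentence follows from Proposition 3.1, since the grounded extension is the least set containing every argument it defends. $\square$

The bound refers to the framework. As usual, $AF(D)$ may be exponentially larger than $D$.

### 6.2 Ambiguity blocking and weak admissibility

The ab-grounded semantics is not admissible. This cannot be avoided, even with the weaker notion of Baumann et al. [12].

The *reduct* of a framework by $S$ deletes $S$ and everything $S$ attacks. A conflict-free set $S$ is *weakly admissible* if no attacker of $S$ belongs to a weakly admissible set of this reduct. Admissible sets are weakly admissible, since none of their attackers survives in the reduct.

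**Proposition 6.2.** *No semantics whose accepted sets are all weakly admissible is faithful on the theory of Example 3.3.*

*Proof.* A faithful semantics must accept $N$. A conflict-free set $S$ containing $N$ omits $G$, $G'$ and at least one of $E,E'$. By symmetry assume $E'\notin S$. Then $G$ survives in the reduct. If $E\in S$, the set $\{G\}$ is admissible there. If $E\notin S$, the set $\{E,G\}$ is. Since $G$ attacks $N$, the set $S$ is not weakly admissible. $\square$

### 6.3 Ambiguity blocking and undecidedness blocking

A *ub-semantics* [2, Definition 5.4] is determined by a base semantics returning weakly complete labellings. A strongly connected framework is labelled by the base. Otherwise the components are processed in topological order. In each component, arguments attacked from outside by an `in` argument are labelled `out`, and the remainder is labelled recursively as a separate framework. Attacks from undecided arguments outside the component are thus ignored.

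The *ub-grounded* semantics uses grounded semantics as its base. On Example 3.1 it leaves all four arguments undecided, so it is not faithful. Since [2] does not fix a translation, one might hope to repair this by changing the attacks or the base.

Call a definition of attack *local* if whether $A$ attacks $B$ depends only on $A$, $B$ and the priorities among their rules.

**Theorem 6.1.** *Let the arguments be those of Definition 2.5, with any local definition of attack. No ub-semantics is faithful on all subsets of the four-rule acyclic theory $D_0$.*

*Proof.* Suppose one is. Each of $\{A,C\}$, $\{A',C\}$ and $\{A',B\}$ is the set of all arguments of a subtheory that proves both conclusions. So each is conflict-free.

The subtheory with arguments $A,A'$ refutes both conclusions. Unattacked arguments are always accepted, so $A\leftrightarrow A'$. The subtheory with arguments $A',B,C$ refutes $b$ and $\neg b$, so likewise $B\leftrightarrow C$. By locality, the framework of $D_0$ is now determined except for the attacks between $A$ and $B$.

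If $A\leftrightarrow B$, an automorphism exchanges $A'$ and $C$. The semantics then concludes $\neg a$ iff it concludes $\neg b$. But $D_0$ refutes the first and proves the second.

Otherwise the components are $\{A,A'\}$ and $\{B,C\}$. The base semantics is non-empty, conflict-free and invariant under isomorphism. So for either argument of a two-cycle it has a labelling in which that argument is not `in`.

If $A$ attacks $B$, first label $\{A,A'\}$ so that $A$ is not `in`. If $A$ does not attack $B$, then $\{B,C\}$ is initial. In either case $\{B,C\}$ is labelled by the base, and we can choose $C$ not to be `in`. Hence $\neg b$ is not concluded, a contradiction. $\square$

The theorem does not address translations that add auxiliary arguments.

The two mechanisms treat an unresolved conflict in opposite ways. Undecidedness blocking ignores the attacks that leave the conflict. Ambiguity blocking needs those attacks to succeed, because they remove the arguments that depend on the ambiguous literals.

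The floating assignment graph shows the difference. In it, two mutually attacking arguments both attack a third, which ub-grounded semantics accepts. This graph is the framework of the rules $\Rightarrow a$, $\Rightarrow\neg a$ and $\{a,\neg a\}\Rightarrow b$, and these rules refute $b$. The case of conflicting evidence has a different graph, that of Example 3.3.

The two aims of [2] can nevertheless be met by one semantics.

**Corollary 6.1.** *Take $\mathcal K$ in Definition 3.2 to be the ub-grounded labelling of $AF^\circ$. The resulting single-status semantics is weakly complete and faithful on every theory. It coincides with ub-grounded semantics on frameworks without mutual attacks. In particular, it accepts $b$ in the framework whose attacks are $a\to a$ and $a\to b$.*

*Proof.* The ub-grounded labelling is unique and weakly complete [2, Section 5.4 and Proposition 5.2]. So Proposition 3.1 and Theorem 4.1 apply. Without mutual attacks, $AF^\circ=AF$ and $J(\mathcal K)=in(\mathcal K)$. $\square$

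## 7. Related Works

The closest result is that of Governatori et al. [4]. They characterise ambiguity blocking defeasible logic through notions of support and undercut that refer to subarguments, after priorities and defeaters have been removed by transformations. The active arguments in our proof adapt their supported arguments. The difference is that our semantics has no access to subarguments and is applied to the untransformed theory.

Lam et al. [5] link ASPIC+ under grounded semantics to an ambiguity propagating logic. Theorem 4.1 shows that the second attack relation they anticipated for blocking need not be supplied: separating mutual from one-way attacks is enough, and it yields team defeat as well. The question studied here, and the weakly complete labellings, are due to Dondio and Longo [2]. Andrews et al. [20] recently compared weakly complete semantics with other weakenings of admissibility.

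Other approaches enrich the representation. Van Gijzel and Prakken [6] use auxiliary arguments to translate Carneades into ASPIC+. Maher and Governatori [16] express defeasible logic by a metaprogram with additional predicates. Hecham et al. [14] represent variants of defeasible reasoning by graphs with both support and attack edges. Liao [15] makes the subargument relation primitive and shows that it cannot in general be recovered from attacks. Our results show that the verdicts of standard defeasible logic survive this loss, while those of the logic without team defeat do not.

Maher [9] shows that the logics with and without team defeat simulate each other when new atoms may be introduced. Theorems 4.1 and 5.3 separate them when only the attack graph of the original theory is available. In the opposite direction, Maher [17] encodes abstract frameworks in defeasible formalisms.

The distinction between mutual and one-way attacks is itself old. Prakken and Sartor [18] require the proponent in a dialogue to use one-way defeats. Resolution-based semantics [19] delete one direction of each mutual attack in all possible ways. Here both directions are deleted, so that both parties can eliminate other arguments although neither is accepted.

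## 8. Conclusions and Future Works

We have shown that every verdict of finite propositional defeasible logic, with ambiguity blocking and team defeat, can be recovered from the attack graph of its non-circular arguments. The ab-grounded semantics does so in time linear in the graph. It is exact on decisive theories and on hierarchical uncrossed theories, and no semantics is exact on all theories. It is weakly complete, which supports the general proposal of Dondio and Longo, although their ub-semantics cannot play this role with locally defined attacks. Without team defeat, acyclic theories can be captured but decisive theories in general cannot.

Our proofs use the fact that each literal conflicts only with its complement. It remains open which more general conflict relations admit a faithful semantics. A second direction is to study the multi-status semantics obtained from the preferred labellings of the one-way part, whose faithfulness already follows from Theorem 4.1.
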